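\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{dfn*}{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\numberwithin{equation}{section}

\begin{document}

\title{Stability of Isoperimetric and Log-Sobolev Inequalities under a Curvature Lower Bound Via Partial Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_2 \leq e^D \mu_1$ be probability measures on a Riemannian manifold, and let the generalized Ricci curvature of $\mu_2$ be at least $-\kappa$, where $\kappa \geq 0$. E.~Milman showed that $\mu_2$ inherits isoperimetric and log-Sobolev inequalities from $\mu_1$ with dimension-free bounds, provided that these are strong enough when $\kappa>0$. A short proof of both theorems is given, together with the implication from concentration to isoperimetry on which they rest. The proof transports part of a set optimally into its complement, and tests concentration on the square root of the dual potential. It needs neither isoperimetric minimizers nor the heat semigroup. Curvature enters only through convexity of the entropy, so the isoperimetric statements hold for probability measures satisfying $CD(-\kappa,\infty)$ on any complete separable metric space.
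\end{abstract}

\section{Introduction}

Consider a Borel probability measure $\mu$ on a complete separable metric space $(\Omega,d)$, and write $A_\eps := \set{x \,;\, d(x,A)<\eps}$. Isoperimetric and concentration inequalities both bound $\mu(A_\eps)$ from below. The former concern the limit $\eps \to 0$, and are expressed through the boundary measure and the isoperimetric profile:
\[
\mu^+(A) := \liminf_{\eps \to 0+} \frac{\mu(A_\eps \setminus A)}{\eps} ~, \qquad \I(v) := \inf \set{\mu^+(A) \,;\, A \text{ Borel}, \ \mu(A) = v} ~.
\]
We put $\tilde{\I}(v) := \min(\I(v),\I(1-v))$ for $v \in (0,1/2]$. The latter concern large distances, and are lower bounds on the log-concentration profile:
\[
\K(r) := - \log \sup \set{1-\mu(A_r) \,;\, A \text{ Borel}, \ \mu(A) \geq 1/2} ~, \qquad r>0 ~.
\]

Concentration survives multiplication of the measure by a bounded density. Isoperimetry need not, since the density may disconnect the support. E.~Milman \cite{M2} showed that a curvature lower bound on the new measure restores stability. The difficult step is his theorem from \cite{M1}, which recovers an isoperimetric inequality from concentration. The purpose of this note is to give a short proof of the stability theorem, this step included. No result of \cite{M1,M2} is used.

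\subsection{Setup}

Let $(M,g)$ be a smooth complete connected Riemannian manifold with geodesic distance $d$, and let $\kappa \geq 0$. The class of measures treated in \cite{M2} is the following.

\begin{dfn*}
A probability measure on $M$ is \emph{smoothly $\kappa$-semi-convex} if it equals $e^{-\psi} vol_M|_S$, where $S$ is geodesically convex, $\psi \in C^2(S)$, and $Ric_g + Hess_g \psi \geq -\kappa g$ on $S$. It is \emph{$\kappa$-semi-convex} if it is a total-variation limit of such measures.
\end{dfn*}

\subsection{Stability of isoperimetric and log-Sobolev inequalities}

Let $\mu_2 \leq e^D \mu_1$ be probability measures with $\mu_2$ $\kappa$-semi-convex, and let $\I_i,\K_i$ be their profiles. Let $\alpha$ be a non-decreasing lower bound for $\K_1$. If $\kappa>0$, suppose that $\alpha(r)$ grows at least like $\delta_0 \kappa r^2$ for some $\delta_0 > 1/2$. Theorem \ref{thm:main} states that:
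\begin{equation} \label{eq:intro}
\tilde{\I}_2(v) \geq \min \brac{ c_1 \frac{v \log (1/v)}{\alpha^{-1}(\log (1/v) + D)} \, , \, c_2 } \qquad \forall v \in (0,1/2] ~,
\end{equation}
with constants independent of the dimension. Three of Milman's theorems follow, with their original hypotheses and dependence on the parameters:
\begin{enumerate}
\item
The stability of isoperimetric inequalities, \cite[Theorem 3.2]{M2}. This is Theorem \ref{thm:iso} below.
\item
The one-sided version of the Holley--Stroock lemma \cite{HS}, \cite[Theorem 3.8]{M2}. A log-Sobolev inequality for $\mu_1$ with constant $\rho > \kappa/2$ yields one for $\mu_2$, with constant $c \rho/(1+D)$ when $\kappa=0$. This is Theorem \ref{thm:LS}.
\item
The implication from concentration to isoperimetry, \cite[Theorem 2.4]{M2}. This is the case $D=0$; see Remark \ref{rem:equiv}.
\end{enumerate}
The results of \cite{M2} on Transport-Entropy inequalities and Wasserstein perturbations are not revisited here.

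\subsection{Isoperimetry via partial transport}

Move mass from a set $A$ into its complement along an optimal transport, diluting it by a factor $\theta$. If the dilution outweighs the negative curvature, then by convexity of the entropy the moving mass takes up more room from the very start. To convert this into a bound on $\mu^+(A)$, the speed must be bounded, and the additional room must lie outside $A$. Moving all of $A$ ensures only the second property. Discarding the long trajectories ensures only the first.

Both hold if we choose which mass to move by maximizing $\int (R^2 - d^2)\, d\pi$ over partial transport plans $\pi$. Duality then provides a $1$-Lipschitz function $u$ which bounds the speed and decreases along each trajectory. It is at most $R$ on the mass which moves and at least $R$ on the mass which stays, so the former never runs into the latter. Concentration, applied to this same function $u$, shows that enough mass moves.

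\subsection{Organization}

Section \ref{sec:pre} lists the classical facts which we quote and discusses earlier proofs. Section \ref{sec:transport} contains the transport argument. Section \ref{sec:stab} deduces (\ref{eq:intro}) and the stability theorems.

\section{Preliminaries} \label{sec:pre}

The letter $c$ stands for a positive universal constant, not necessarily the same each time. For non-decreasing $\alpha : \Real_+ \to \Real \cup \set{+\infty}$, let $\alpha^{-1}(x) := \inf\set{r \geq 0 \,;\, \alpha(r) \geq x}$. We agree that $\inf \emptyset = \infty$, and that $x/0=\infty$ and $x/\infty = 0$ for $x>0$.

\subsection{Transport and Entropy}

We use Kantorovich duality in the following form \cite[Theorem 5.10]{V}. Given two probability measures on a Polish space and a bounded continuous function $G(x,y)$, there are a coupling $\hat\pi$ of the two measures and bounded Borel functions $q,p$ such that:
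\begin{equation} \label{eq:duality}
q(x) + p(y) \geq G(x,y) \quad \text{for all $x,y$, with equality $\hat\pi$-almost everywhere.}
\end{equation}

Write $H(\nu|\mu) := \int \log \frac{d\nu}{d\mu}\, d\nu$ if $\nu \ll \mu$, and $H(\nu|\mu) := \infty$ otherwise. Call $z$ a \emph{$t$-intermediate point} of $(x,y)$ if $d(x,z) = t\, d(x,y)$ and $d(z,y) = (1-t)\, d(x,y)$.

\begin{dfn*}
$(\Omega,d,\mu)$ satisfies $(C_\kappa)$ if the following holds for all $t \in (0,1)$ and all probability measures $\nu_0,\nu_1$ with bounded supports and bounded $\mu$-densities. There is a random triple $(X,Y,Z)$ such that $(X,Y)$ minimizes $\E\, d(X,Y)^2$ among couplings of $\nu_0$ and $\nu_1$, $Z$ is almost surely a $t$-intermediate point of $(X,Y)$, and the law $\nu_t$ of $Z$ satisfies:
\begin{equation} \label{eq:CD}
H(\nu_t|\mu) \leq (1-t) H(\nu_0|\mu) + t H(\nu_1|\mu) + \frac{\kappa}{2}\, t(1-t)\, \E\, d(X,Y)^2 ~.
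\end{equation}
\end{dfn*}

This is the inequality defining the $CD(-\kappa,\infty)$ condition of Lott--Villani \cite{LV} and Sturm \cite{S}, asked only of bounded data. On manifolds it is due to Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite{CMS1,CMS2}. We recall the standard argument, to make clear that it allows for convex supports and total-variation limits.

\begin{lem} \label{lem:CD}
If $\mu$ is $\kappa$-semi-convex, then $(M,d,\mu)$ satisfies $(C_\kappa)$.
\end{lem}
\begin{proof}
We quote the following from \cite{McC,CMS1,CMS2}; see also \cite[Chapter 14]{V}. The optimal coupling of two compactly supported, absolutely continuous probability measures $\nu_0,\nu_1$ is given by a map $x \mapsto x_1$. For $\nu_0$-almost every $x$, the minimizing geodesic $(x_t)_{t \in [0,1]}$ from $x$ to $x_1$ is unique. The image $\nu_t$ of $\nu_0$ under $x \mapsto x_t$ has a density $f_t$ with respect to $vol_M$, and $f_t(x_t) J_t(x) = f_0(x)$ $\nu_0$-almost everywhere. Here the Jacobian $J_t(x)>0$ satisfies $-\frac{d^2}{dt^2} \log J_t(x) \geq Ric_g(\dot x_t,\dot x_t)$.

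In the smooth case these geodesics stay in $S$, by uniqueness and convexity. Hence $h(t) := \psi(x_t) + \log f_0(x) - \log J_t(x)$ satisfies $h'' \geq -\kappa\, d(x,x_1)^2$. Since $h(t) = \log \frac{d\nu_t}{d\mu}(x_t)$, integrating the resulting convexity inequality against $\nu_0$ gives (\ref{eq:CD}).

In general, let smoothly $\kappa$-semi-convex measures $\mu^k$ tend to $\mu$ in total variation. Write $\nu_i = g_i \mu$, with $g_i \geq 0$ bounded and vanishing outside a ball, and set $\nu_i^k := g_i \mu^k / \int g_i\, d\mu^k$. Then $\nu_i^k \to \nu_i$ and $H(\nu_i^k|\mu^k) \to H(\nu_i|\mu)$. The associated triples lie in one compact set, so a subsequence converges in law. Optimality and the intermediate-point property pass to the limit. So does (\ref{eq:CD}), as $H$ is jointly weakly lower semi-continuous.
\end{proof}

\subsection{The Classical Implications}

We say that a measure $\mu$ on $M$ satisfies $LS(\rho)$ if, for every $f$ which is Lipschitz on balls and has $\int f^2 d\mu = 1$:
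\[
\rho \int f^2 \log f^2 \, d\mu \leq \int |\nabla f|^2 d\mu ~.
\]
Two classical facts, neither of which involves curvature, are needed for Theorem \ref{thm:LS} only. The first is Herbst's argument \cite[Chapter 5]{L2}. Under $LS(\rho)$, every $1$-Lipschitz $f$ is integrable and:
\begin{equation} \label{eq:Herbst}
\mu \set{ f \geq \textstyle\int f d\mu + s } \leq e^{-\rho s^2} \qquad \forall s \geq 0 ~.
\end{equation}
The second is due to Ledoux \cite{L1} (see \cite{BZ} for general measures):
\begin{equation} \label{eq:iso-LS}
\tilde{\I}(v) \geq k\, v \sqrt{\log (1/v)} \quad \forall v \in (0,1/2] \qquad \Longrightarrow \qquad LS(c k^2) ~.
\end{equation}

\subsection{Earlier Proofs of the Reverse Implication}

Milman \cite{M1} passes from concentration to isoperimetry by studying an isoperimetric minimizer. This requires existence and regularity theorems from Geometric Measure Theory, the first variation of area, a weighted Heintze--Karcher comparison, and an approximation argument for the profile. Ledoux \cite{L3} replaced the geometry by gradient estimates for the heat semigroup, notably the reverse local Poincar\'e and log-Sobolev inequalities. His is the simplest earlier proof known to us. Duggal, Malliaris, Melbourne and Roberto \cite[Theorem 1.2]{DMMR} carried it over to a class of $RCD(0,\infty)$ spaces, with a constant depending on the concentration function.

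Transport methods have also been used. Gozlan, Roberto and Samson \cite{GRS} derive log-Sobolev and Poincar\'e inequalities from concentration under curvature bounds on length spaces, but not isoperimetric inequalities. Bobkov \cite{B} and Barthe--Kolesnikov \cite{BK} bound $\mu^+(A)$ by interpolating between $A$ and a ball, whose radius makes the estimate dimension dependent. Han \cite{H} uses such an interpolation in $CD(0,\infty)$ spaces to bound $\mu^+(A)$ in terms of the volume entropy.

From these last three works we take the idea of reading off the boundary measure from an interpolation at small times. The partial transport problem, and its reduction to an ordinary one by adding a point, are taken from Caffarelli and McCann \cite{CM}. The new step is to let the potential of that problem both confine the interpolation and serve as the test function for concentration. Once $(C_\kappa)$ is granted, no regularity theory, evolution equation or differential calculus on the space is needed, and one proposition covers all volumes and all $\kappa \geq 0$.

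\section{Isoperimetry via Partial Transport} \label{sec:transport}

In this section $(\Omega,d,\mu)$ satisfies $(C_\kappa)$, and $A^c := \Omega \setminus A$.

\subsection{The Transport Estimate}

Below, $m(r)$ will be the amount of mass moved out of $A \cap \set{u \leq r}$.

\begin{prop} \label{prop:key}
Let $A$ be a Borel set with $\mu(A)<1$. Let $R>0$ and $\theta \in (0,1)$ satisfy:
\[
\Lambda := \log (1/\theta) - \kappa R^2/2 > 0 ~.
\]
Then there are a $1$-Lipschitz function $u : \Omega \to \Real_+$ and a function $m : (0,R] \to [0,\mu(A)]$ such that, whenever $0 < \eps \leq r \leq R$:
\begin{enumerate}
\item[(a)] $m(R) \geq \mu(A) - \mu\set{u \geq R}$ \ and \ $\mu\set{u>0} \leq \mu(A) + m(R)/\theta$;
\item[(b)] $\mu(A_\eps \setminus A) \geq \eps \Lambda\, m(r) / r$;
\item[(c)] $m(R) - m(r) \leq e^{-\Lambda/2} \mu\set{u > r/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{The plan and its potential.} Add an isolated point $*$ to $\Omega$. Complete $\mu|_A$ and $\theta \mu|_{A^c}$ to probability measures by placing the missing mass at $*$. Apply (\ref{eq:duality}) to these two measures, with $G := (R^2 - d^2)_+$ on $\Omega \times \Omega$ and $G := 0$ on pairs involving $*$.

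The pair $(*,*)$ has $\hat\pi$-mass at least $1 - \mu(A) - \theta\mu(A^c) > 0$, so $q(*)+p(*)=0$. Shifting $q$ and $p$ by opposite constants, we may assume that $q(*)=p(*)=0$. Pairing any point with $*$ now shows that $q,p \geq 0$.

Let $\pi$ be the restriction of $\hat\pi$ to $\set{G>0}$. Almost every discarded pair has $q(x)=p(y)=0$. Therefore the first marginal of $\pi$ is at most $\mu|_A$, with equality on $\set{q>0}$. Likewise, the second is at most $\theta\mu|_{A^c}$, with equality on $\set{p>0}$. Define:
\[
u(x) := \inf_{y \in \Omega} \sqrt{d(x,y)^2 + p(y)} ~, \qquad m(r) := \pi \brac{\set{u \leq r} \times \Omega} ~.
\]
The function $u$ is $1$-Lipschitz, as an infimum of such functions, and $R^2 - q \leq u^2 \leq p$ on $\Omega$. Since $d(x,y)^2 + p(y) = R^2 - q(x)$ for $\pi$-almost every pair, $\pi$ is concentrated on:
\[
\Gamma := \set{ (x,y) \in A \times A^c \,;\, u(x)^2 = d(x,y)^2 + p(y) \leq R^2 } ~.
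\]
In particular, $m(R)$ is the total mass of $\pi$. The inclusions $\set{u<R} \subset \set{q>0}$ and $\set{u>0} \subset \set{p>0}$ give:
\begin{equation} \label{eq:saturation}
\mu(A \cap \set{u<r}) \leq m(r) ~, \qquad \theta\, \mu(A^c \cap \set{u>0}) \leq m(R) ~,
\end{equation}
and (a) follows.

\smallskip
\emph{Expansion.} Let $t \in (0,1)$, and let $U,W \subset \Omega$ be Borel sets such that $W$ contains all $t$-intermediate points of all $(x,y) \in \Gamma$ with $x \in U$. We claim that:
\begin{equation} \label{eq:expansion}
\mu(W) \geq e^{t\Lambda}\, \pi(U \times \Omega) ~.
\end{equation}
By exhaustion we may assume that $U$ is bounded, and also that $s := \pi(U \times \Omega) > 0$. The marginals $\nu_0,\nu_1$ of $s^{-1} \pi|_{U \times \Omega}$ then have bounded supports, and $\mu$-densities at most $1/s$ and $\theta/s$. Take $(X,Y,Z)$ as in $(C_\kappa)$. By optimality:
\[
\E\, d(X,Y)^2 \leq \frac{1}{s} \int_{U \times \Omega} d(x,y)^2 \, d\pi = \E \brac{u(X)^2 - p(Y)} ~.
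\]
But $d(x,y)^2 \geq u(x)^2 - p(y)$ everywhere, so $d(X,Y)^2 = u(X)^2 - p(Y)$ almost surely. The conditions $X \in A \cap U$, $u(X) \leq R$ and $Y \in A^c$ depend only on the marginals, and so also hold almost surely. Thus $(X,Y) \in \Gamma$ and $Z \in W$. Jensen's inequality and (\ref{eq:CD}) now prove the claim:
\[
- \log \mu(W) \leq H(\nu_t|\mu) \leq (1-t) \log \frac{1}{s} + t \log \frac{\theta}{s} + t\, \frac{\kappa R^2}{2} = - \log s - t \Lambda ~.
\]

\smallskip
\emph{Conclusion.} Let $z$ be a $t$-intermediate point of $(x,y) \in \Gamma$. Then $0 < d(x,y) \leq u(x)$ and $u(z)^2 \leq (1-t)^2 d(x,y)^2 + p(y)$. Since $u$ is $1$-Lipschitz, we obtain:
\begin{equation} \label{eq:downhill}
d(x,z) \leq t\, u(x) ~, \qquad (1-t)\, u(x) \leq u(z) < u(x) ~.
\end{equation}
For $0 < t < \eps/r$ we may therefore take $U = \set{u \leq r}$ and $W = (A_\eps \setminus A) \cup (A \cap \set{u<r})$ in (\ref{eq:expansion}). Together with (\ref{eq:saturation}), this gives:
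\[
\mu(A_\eps \setminus A) + m(r) \geq e^{t\Lambda} m(r) \geq (1 + t\Lambda)\, m(r) ~.
\]
Letting $t \to \eps/r$ proves (b). By (\ref{eq:downhill}) we may also take $t=1/2$, $U = \set{u>r}$ and $W = \set{u>r/2}$, which proves (c).
\end{proof}

\subsection{Small and Large Sets}

For $a \in (0,1/2)$, let $T(a)$ be the least non-negative number such that:
\begin{equation} \label{eq:T}
\mu\set{u > T(a)} \leq a \quad \text{for every $1$-Lipschitz $u \geq 0$ with $\mu\set{u>0} < 3/4$} ~.
\end{equation}
It is finite. Indeed, a ball of measure greater than $\max(3/4,1-a)$ meets $\set{u=0}$, so on that ball $u$ is bounded by the diameter.

\begin{cor} \label{cor:two}
\begin{enumerate}
\item[(i)]
If $0 < v \leq 3/10$, $R > T(v/100)$ and $\Lambda := \log \frac{1}{3v} - \frac{\kappa R^2}{2} \geq \frac{1}{10}$, then:
\[
\tilde{\I}(v) \geq \frac{3}{200} \, \frac{v \Lambda}{T(v)} ~.
\]
\item[(ii)]
If $0 < a < v \leq 1/2$ and $R > T(a)$, then:
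\[
\tilde{\I}(v) \geq \frac{1}{R} \min \brac{ v-a \, , \, \frac{1}{4} e^{-1-\kappa R^2/2} } ~.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $A$ be any Borel set with $\mu(A) \leq v$.

For (i), apply Proposition \ref{prop:key} with $\theta = 3v$. By (a), $\mu\set{u>0} \leq 3/10 + 1/3 < 3/4$. Hence (\ref{eq:T}) applies to $u$, and $m(R) \geq \mu(A) - v/100$. Fix $s > 2T(v)$ and put $r := \min(s,R)$. Then $m(R) - m(r) \leq e^{-1/20} v \leq 0.96\, v$, by (c) if $r=s$ and trivially if $r=R$. So (b) yields:
\[
\mu(A_\eps \setminus A) \geq \eps\, \frac{\Lambda}{s} \brac{\mu(A) - 0.97\, v} \qquad \forall \eps \in (0,r] ~.
\]

For (ii), take $\theta = e^{-1-\kappa R^2/2}$, so that $\Lambda = 1$. If $m(R) < \theta/4$, then (a) gives $\mu\set{u>0} < 3/4$, and hence $m(R) \geq \mu(A) - a$. In either case, (b) yields:
\[
\mu(A_\eps \setminus A) \geq \frac{\eps}{R} \min \brac{ \mu(A) - a , \theta/4 } \qquad \forall \eps \in (0,R] ~.
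\]

Both estimates read $\mu(A_\eps \setminus A) \geq \eps F(\mu(A))$, where $F$ is continuous and neither $F$ nor the range of $\eps$ depends on $A$. Thus $\I(v) \geq F(v)$. Next, let $\mu(B) = 1-v$ and $\mu^+(B) < \infty$. The set $A := \Omega \setminus B_\eps$ satisfies $A_\eps \setminus A \subset B_\eps \setminus B$, and its measure increases to $v$ as $\eps \to 0$. Thus $\I(1-v) \geq F(v)$ as well. In (i), it remains to let $s \to 2T(v)$.
\end{proof}

\section{Stability with respect to $\Vert \frac{d\mu_2}{d\mu_1} \Vert_{L^\infty}$} \label{sec:stab}

Throughout this section, $\mu_1,\mu_2$ are Borel probability measures on $(\Omega,d)$, and $D,\kappa \geq 0$ are such that:
\begin{equation} \label{eq:standing}
\mu_2 \leq e^D \mu_1 \qquad \text{and} \qquad \text{$(\Omega,d,\mu_2)$ satisfies $(C_\kappa)$} ~.
\end{equation}
By Lemma \ref{lem:CD}, the second condition holds for every $\kappa$-semi-convex $\mu_2$ on a manifold. We write $\I_i,\K_i$ for the profiles of $\mu_i$, and apply Section \ref{sec:transport} to $\mu = \mu_2$.

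\subsection{Concentration Inequalities}

\begin{thm} \label{thm:main}
Assume (\ref{eq:standing}), and let $\K_1(r) \geq \alpha(r)$ for all $r>0$, where $\alpha : \Real_+ \to \Real \cup \set{+\infty}$ is non-decreasing. If $\kappa>0$, assume also that:
\begin{equation} \label{eq:growth}
\exists \delta_0 > 1/2 \quad \exists r_0 \geq 0 \quad \forall r \geq r_0 \quad \alpha(r) \geq \delta_0 \kappa (r-r_0)^2 ~.
\end{equation}
Then:
\[
\tilde{\I}_2(v) \geq \min \brac{ c_1 v\, \gamma(\log (1/v)) , c_2 } \quad \forall v \in (0,1/2] ~, \qquad \text{where } \gamma(x) := \frac{x}{\alpha^{-1}(x+D)} ~.
\]
If $\kappa=0$, one may take $c_1 = 1/1600$ and $c_2 = \frac{c_1}{4} \gamma(\log 4)$. If $\kappa>0$, one may take $c_1 = \frac{1}{300} (1 - \frac{1}{2\delta_0})$, with $c_2>0$ depending only on $\kappa,\delta_0,r_0,D$.
\end{thm}

\begin{proof}
We begin with the usual median argument, a variant of the one in \cite[Lemma 3.1]{M2}. Let $u$ be as in (\ref{eq:T}), let $b$ be a $\mu_1$-median of $u$, and let $s > \alpha^{-1}(\log(1/a)+D)$. The sets $\set{u \geq b+s}$ and $\set{u \leq b-s}$ avoid the $s$-neighbourhoods of $\set{u \leq b}$ and $\set{u \geq b}$, respectively. So each has $\mu_2$-measure at most $e^{D-\alpha(s)} \leq a$. Since $\mu_2\set{u=0} > 1/4$, the case $a=1/4$ forces $b \leq \alpha^{-1}(\log 4 + D)$. Consequently:
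\begin{equation} \label{eq:T-bound}
T(a) \leq \alpha^{-1}(\log (1/a) + D) + \alpha^{-1}(\log 4 + D) \qquad \forall a \in (0,1/2) ~.
\end{equation}
Write $L := \log (1/v)$, and note that $T(v) \leq 2\alpha^{-1}(L+D)$ when $v \leq 1/4$.

Suppose that $\kappa=0$. For $v \leq 3/10$ we have $\Lambda = L - \log 3 \geq L/12 \geq 1/10$, however large $R$ is. Corollary \ref{cor:two}(i) gives:
\[
\tilde{\I}_2(v) \geq \frac{vL}{800\, T(v)} ~.
\]
This is at least $c_1 v \gamma(L)$ if $v \leq 1/4$. It is at least $c_2$ if $1/4 < v \leq 3/10$, because then $vL \geq \frac14 \log 4$ and $T(v) \leq 2\alpha^{-1}(\log 4 + D)$. For $v > 3/10$, Corollary \ref{cor:two}(ii) with $a=1/4$ gives $\tilde{\I}_2(v) \geq 1/(20\, T(1/4)) \geq c_2$.

Suppose that $\kappa>0$. By (\ref{eq:growth}) and (\ref{eq:T-bound}):
\[
T(a) < R(a) := 1 + 2r_0 + \frac{\sqrt{\log(1/a)+D} + \sqrt{\log 4 + D}}{\sqrt{\delta_0 \kappa}} ~.
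\]
As $v \to 0$, the ratio of $\kappa R(v/100)^2/2$ to $L$ tends to $\frac{1}{2\delta_0} < 1$. Hence there is $v_0 \in (0,1/4]$, depending only on $\kappa,\delta_0,r_0,D$, such that:
\[
\log \frac{1}{3v} - \frac{\kappa R(v/100)^2}{2} \geq \frac12 \brac{1 - \frac{1}{2\delta_0}} L \geq \frac{1}{10} \qquad \forall v \in (0,v_0] ~.
\]
For these $v$, Corollary \ref{cor:two}(i) gives $\tilde{\I}_2(v) \geq c_1 v \gamma(L)$. For $v>v_0$, Corollary \ref{cor:two}(ii) with $a = v_0/2$ and $R = R(a)$ supplies $c_2$.
\end{proof}

\begin{rem} \label{rem:equiv}
Taking $\mu_1=\mu_2$ and $D=0$ gives the theorem of \cite{M1}, as stated in \cite[Theorem 2.4]{M2}. The hypothesis there is that $\alpha(r) \geq \delta_0 \kappa r^2$ for $r \geq r_0$. It implies (\ref{eq:growth}), also with $r_0$ replaced by any larger number. When $\kappa>0$ and $\alpha(r_0) < \infty$, one such number is $\sqrt{\alpha(r_0)/(\delta_0 \kappa)}$. So $c_2$ depends on $\alpha$ only through $\delta_0$ and $\alpha(r_0)$, as asserted there.
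\end{rem}

\subsection{Isoperimetric Inequalities}

\begin{thm} \label{thm:iso}
Assume (\ref{eq:standing}). Let $\gamma_1 : [\log 2,\infty) \to (0,\infty)$ be continuous, and let $\delta_0>1/2$ and $x_0 \geq \log 2$ be such that $\gamma_1(x) \geq 2\sqrt{\delta_0 \kappa x}$ for all $x \geq x_0$. If $\tilde{\I}_1(v) \geq v \gamma_1(\log (1/v))$ for all $v \in (0,1/2]$, then:
\[
\tilde{\I}_2(v) \geq \min \brac{ c_1 v\, \gamma_2(\log (1/v)) , c_2 } \quad \forall v \in (0,1/2] ~, \qquad \text{where } \gamma_2(x) := \frac{x}{\int_{\log 2}^{x+D} \frac{dy}{\gamma_1(y)}} ~.
\]
Here $c_1>0$ depends only on $\delta_0$, and $c_2>0$ only on $\kappa$, $D$ and $\gamma_1$ (with its parameters $\delta_0,x_0$).
\end{thm}

\begin{proof}
Set $\Phi(x) := \int_{\log 2}^x dy/\gamma_1(y)$. Let $\alpha$ be the inverse of $\Phi$, extended by $+\infty$ if $\Phi$ is bounded. We integrate the isoperimetric inequality in the standard way. Given $B$ with $\mu_1(B) \geq 1/2$, put $w(r) := 1-\mu_1(B_r)$ for $r>0$. For almost every $r$ with $w(r)>0$:
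\[
-w'(r) \geq \mu_1^+(B_r) \geq w(r)\, \gamma_1(\log (1/w(r))) ~.
\]
While $w>0$, the non-negative and non-decreasing function $\Phi(\log(1/w(r)))$ thus has derivative at least $1$ almost everywhere, and so is at least $r$. This means that $\K_1 \geq \alpha$.

If $\kappa>0$, then $\Phi(x) \leq \Phi(x_0) + \sqrt{x/(\delta_0 \kappa)}$ for all $x \geq \log 2$, which gives (\ref{eq:growth}) with $r_0 = \Phi(x_0)$. Theorem \ref{thm:main} now applies, with $\gamma = \gamma_2$.
\end{proof}

\subsection{Log-Sobolev Inequalities}

\begin{thm} \label{thm:LS}
Let $\mu_2 \leq e^D \mu_1$ be probability measures on $(M,g)$, with $\mu_2$ $\kappa$-semi-convex. If $\mu_1$ satisfies $LS(\rho)$ for some $\rho > \kappa/2$, then $\mu_2$ satisfies $LS(\rho')$, where $\rho'>0$ depends only on $\rho,\kappa,D$. If $\kappa=0$, one may take $\rho' = c\rho/(1+D)$.
\end{thm}

\begin{proof}
Let $\mu_1(B) \geq 1/2$ and $f := d(\cdot,B)$. Applying (\ref{eq:Herbst}) to $-f$ with $s = \int f d\mu_1$ shows that $\int f d\mu_1 \leq r_0 := \sqrt{(\log 2)/\rho}$. Applying it to $f$ then shows that:
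\[
\K_1(r) \geq \alpha(r) := \rho\, (r-r_0)_+^2 ~.
\]
If $\kappa>0$, (\ref{eq:growth}) holds with $\delta_0 = \rho/\kappa > 1/2$. Moreover:
\[
\gamma(x) = \frac{\sqrt{\rho}\; x}{\sqrt{\log 2} + \sqrt{x+D}} \geq \frac13 \sqrt{\frac{\rho\, x}{1+D}} \qquad \forall x \geq \log 2 ~.
\]
Since $v\sqrt{\log(1/v)} \leq 1$, Theorem \ref{thm:main} gives $\tilde{\I}_2(v) \geq k\, v \sqrt{\log (1/v)}$ on $(0,1/2]$. Here $k>0$ depends only on $\rho,\kappa,D$, and $k = c\sqrt{\rho/(1+D)}$ when $\kappa=0$. We conclude by (\ref{eq:iso-LS}).
\end{proof}

\end{document}
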